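\documentclass[12pt,letterpaper]{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\pf}{\noindent \textsc{Proof. }}
\newcommand{\eop}{\hfill $\Box$\medskip}

\begin{document}

\title{\textsc{Pure Equilibria for Arbitrary Costs: \\ Potentials and Complementarities}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Call a game cost-robust if it has a pure Nash equilibrium whenever each player is restricted to finitely many actions and pays an arbitrary cost of her own action. Weighted potential games are cost-robust, and so are games with strategic complementarities in one-dimensional actions. We prove converses. A game with bilinear payoffs on Euclidean spaces, with any number of players and any network of interactions, is cost-robust if and only if each strongly connected component is built from games of these two kinds by repeating one operation, which lets two groups of players exchange a single number in each direction. For rational data this can be checked in polynomial time. A $C^3$ game on open convex sets, in which the cross derivatives between each group of players and its complement have rank at least two everywhere, is cost-robust if and only if it has a weighted potential. For two players we give a characterization for arbitrary payoffs, which in zero-sum games reduces to additive separability. Applications concern relative payoff games, finite population evolutionary stability and oligopoly.

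\noindent \textbf{JEL-Classifications: } C62, C72, C73, D43.
\end{abstract}

\newpage

\section{Introduction}

Set-up costs and indivisibilities can deprive a game of all its pure equilibria. Which forms of strategic interaction guarantee a pure equilibrium whatever the players' own costs and feasible actions may be? Two answers are classical. By Topkis (1979), it is enough that actions are totally ordered and payoffs have increasing differences. By Monderer and Shapley (1996), it is enough that the game has a weighted potential. Duersch, Oechssler, and Schipper (2010) asked which zero-sum games have pure saddle points. They found that in symmetric two-player zero-sum games the classical conditions collapse into one: increasing differences, decreasing differences and an exact potential all amount to additive separability. All these conditions are sufficient ones. They leave open whether there are other reasons for existence, in zero-sum games or elsewhere.

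We show that in large classes of games there are none. What the classical conditions have in common is that they survive if each player is restricted to a finite set of actions and charged an arbitrary cost of her own action. We call a game \emph{cost-robust} if all games obtained from it in this way have a pure equilibrium. Our main result, Theorem~\ref{main}, determines all cost-robust games with bilinear payoffs on Euclidean spaces. This covers linear-quadratic network games and quantity competition with linear demand. The number of players, the dimensions of their actions, and the signs and directions of the links are unrestricted. Such a game is cost-robust if and only if each strongly connected component can be assembled from weighted potential games and games with one-dimensional complementarities by \emph{splicing}. Splicing replaces a player of one game by the whole of another game, less one player. It produces cost-robust games that have neither a weighted potential nor complementarities, so the theorem contains an existence result as well as a converse. The proof passes through a third equivalent condition, a version of the LeChatelier principle.

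For nonlinear payoffs, the matrix of cross derivatives must pass the test of Theorem~\ref{main} at every profile. From this we obtain two characterizations for $C^3$ games on open convex sets (Theorem~\ref{smooth}). If the cross derivatives between each group of players and its complement have rank at least two everywhere, then cost-robustness is equivalent to a weighted potential. If actions are scalar, cross derivatives never vanish, and no three players satisfy a certain identity everywhere, then it is equivalent to increasing differences, up to reversing the order of some players' actions. We do not classify the remaining nonlinear games with three or more players. For two players there is an elementary characterization without any assumption on payoffs. It shows that the separability condition of Duersch, Oechssler, and Schipper is necessary for a zero-sum game to be cost-robust.

The results apply to relative payoff games, because a rival's cost does not affect a player's incentives. We also determine which symmetric games have a finite population evolutionary stable strategy (Schaffer, 1988) for all finite action sets and all costs. In oligopoly, we show that the existence theorem of Novshek (1985), which allows nonconvex costs, has almost no counterpart with several goods. If inverse demand is analytic and its Jacobian has rank at least two somewhere, then existence for all costs forces it to be affine with a symmetric Jacobian.

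Later work on the question of Duersch, Oechssler, and Schipper has extended their sufficient conditions; see Iimura and Watanabe (2016), Iimura, Maruta, and Watanabe (2019), and Ismail and Peeters (2025). Sufficient conditions for aggregative games without convexity are given by Kukushkin (1994), Dubey, Haimanko, and Zapechelnyuk (2006), and Jensen (2010). The closest converses that we know of concern other models. Harks and Klimm (2012) characterize the cost functions that guarantee pure equilibria in weighted congestion games, and Gopalakrishnan, Marden, and Wierman (2014) do so for sharing rules in cost sharing games. In both cases potentials are the only mechanism. Ewerhart (2020) derives conditions on cross derivatives that are necessary for an ordinal potential. They are close relatives of parts (ii) and (iii) of our Lemma~\ref{signs} at $T=0$. Some of our tools have a history as well. For the LeChatelier principle see Milgrom and Roberts (1996), and for the link between sign symmetry and determinantal inequalities see Carlson (1967). Splicing is a matrix form of the composition of directed graphs in Cunningham (1982), and partitions with blocks of rank one appear in the work of Loewy (1986) on principal minors.

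Section 2 treats two-player games. Section 3 contains the main theorem, and Section 4 turns to smooth games. The applications are in Section 5.

\section{Existence in Two-Player Games}

A game has players $N=\{1,\dots,n\}$, action sets $X_i$ and payoff functions $\pi_i:\prod_j X_j\longrightarrow\R$. Equilibrium always means Nash equilibrium in pure actions.

\begin{defin}[Cost-robust] A game is cost-robust if for all nonempty finite sets $F_i\subseteq X_i$ and all functions $c_i:F_i\longrightarrow\R$, the game with action sets $F_i$ and payoffs $\pi_i(x)-c_i(x_i)$ has an equilibrium.
\end{defin}

The property is unaffected if we add to $\pi_i$ a function of $x_i$ alone or of $x_{-i}$ alone. Finiteness of the sets $F_i$ is only a convenience.

\begin{rem}\label{compact} Let the $X_i$ be metric spaces and the $\pi_i$ continuous. If the game is cost-robust, then it has an equilibrium for all nonempty compact sets $F_i$ and all lower semicontinuous costs $c_i:F_i\longrightarrow\R$.
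\end{rem}

\pf For each $i$ choose a dense sequence in the graph of $c_i$. Let $x^k$ be an equilibrium when each player is confined to the actions in the first $k$ terms, and let $x$ be a limit point of $(x^k)$. By lower semicontinuity, $\pi_i(x)-c_i(x_i)\geq\pi_i(y_i,x_{-i})-c_i(y_i)$ for every action $y_i$ in the sequence. By density this holds for all $y_i\in F_i$. \eop

A game has a \emph{weighted potential} $\Phi$ if there are weights $w_i>0$ such that each $w_i\pi_i-\Phi$ is independent of $x_i$. The potential is \emph{exact} if all weights are one. Such a game is cost-robust, since a maximizer of $\Phi-\sum_i w_ic_i$ is an equilibrium. A game with totally ordered action sets is also cost-robust if each $\pi_i$ has increasing differences in $(x_i,x_j)$ for all $j\neq i$ (Topkis, 1979).

For two players, these conditions are instances of a single one. An \emph{assignment} between finite sets $F_1\subseteq X_1$ and $F_2\subseteq X_2$ of equal size is a set of pairs that matches them one to one. It is optimal for player $i$ if it maximizes the sum of $\pi_i$ over its pairs.

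\begin{prop}\label{two} A two-player game is cost-robust if and only if between any two finite sets $F_1\subseteq X_1$ and $F_2\subseteq X_2$ of equal size there is an assignment that is optimal for both players.
\end{prop}

\pf ``$\Leftarrow$'': Fix finite action sets and costs, and best reply functions $b_1$ and $b_2$. Let $Y_1$ be a periodic orbit of $b_1\circ b_2$ and $Y_2=b_2(Y_1)$. Each $b_i$ defines an assignment between $Y_1$ and $Y_2$. Costs change the sums of all assignments by the same amount. So an assignment that is optimal for $i$ does at least as well, net of costs, as the one defined by $b_i$. It must therefore consist of best replies of $i$. Hence every pair in a common optimal assignment is an equilibrium.

``$\Rightarrow$'': Suppose that $F_1,F_2$ have no common optimal assignment and are of minimal size with this property. Let $H_i$ be the union of the assignments that are optimal for $i$. Then $H_1\cap H_2=\emptyset$. Otherwise we could delete a common pair, take a common optimal assignment of the rest, and put the pair back.

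By strict complementary slackness in the assignment problem, there are functions $c_1$ on $F_1$ and $f$ on $F_2$ such that $\pi_1(x,y)\leq c_1(x)+f(y)$, with equality exactly on $H_1$. Every $y$ occurs in a pair of $H_1$. Thus under the cost $c_1$, the action $x$ is a best reply to $y$ if and only if $(x,y)\in H_1$. Choose $c_2$ in the same way. The resulting game has no equilibrium. \eop

\begin{cor}\label{zerosum} A two-player zero-sum game with $\pi_1=\pi=-\pi_2$ is cost-robust if and only if $\pi(x,y)=f_1(x)+f_2(y)$ for some functions $f_1$ and $f_2$.
\end{cor}

\pf An assignment is optimal for both $\pi$ and $-\pi$ if and only if all assignments have the same sum. This holds if $\pi$ is separable. Conversely, for sets of size two it gives $\pi(x,y)=\pi(x,y_0)+\pi(x_0,y)-\pi(x_0,y_0)$. \eop

This explains Lemma 1 of Duersch, Oechssler, and Schipper (2010). In zero-sum games, \emph{every} existence condition that is preserved by finite restrictions and by costs must imply separability.

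\section{Existence in Bilinear Games}

Let $X_i=E_i=\R^{d_i}$, and regard $E_i$ as a subspace of $E=E_1\times\dots\times E_n$. The game is \emph{bilinear} if
\begin{equation*}
\pi_i(x)=\sum_{j\neq i}x_i^\top M_{ij}\,x_j .
\end{equation*}
We identify it with its \emph{interaction matrix} $M=(M_{ij})$, whose diagonal blocks are zero. For $A,B\subseteq N$, the submatrix with the rows of the players in $A$ and the columns of those in $B$ is $M_{AB}$. Draw an arc from $j$ to $i$ if $M_{ij}\neq0$. We call $M$ \emph{connected} if this directed graph is strongly connected. The \emph{components} of $M$ are the matrices $M_{AA}$ for the strongly connected components $A$.

\begin{defin}[Basic matrices] An interaction matrix is of potential type if there are weights $w_i>0$ with $w_iM_{ij}=w_jM_{ji}^\top$ for all $i\neq j$. It is complementary if there are vectors $v_i\in E_i$ and numbers $m_{ij}\geq0$ with $M_{ij}=m_{ij}v_iv_j^\top$ for all $i\neq j$. It is basic if it has one of these properties.
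\end{defin}

Basic matrices are cost-robust. In the first case $\frac12\sum_iw_i\pi_i$ is a weighted potential. In the second case payoffs depend only on the numbers $v_i^\top x_i$ and have increasing differences in them, so it suffices to keep a cheapest action for each value of $v_i^\top x_i$.

\begin{defin}[Splice and split] Let $A$ and $B$ be disjoint sets of players, and let
\begin{equation*}
M^A=\begin{pmatrix}M_{AA}&u_A\\ v_A^\top&0\end{pmatrix},\qquad
M^B=\begin{pmatrix}M_{BB}&u_B\\ v_B^\top&0\end{pmatrix}
\end{equation*}
be interaction matrices, each with one additional player, the marker, whose action is scalar. Their splice is the interaction matrix on $A\cup B$ given by
\begin{equation}\label{splice}
M=\begin{pmatrix}M_{AA}&u_Av_B^\top\\ u_Bv_A^\top&M_{BB}\end{pmatrix}.
\end{equation}
A split of a connected matrix $M$ is a partition $N=A\cup B$ with $|A|,|B|\geq2$ such that $M_{AB}$ and $M_{BA}$ have rank one.
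\end{defin}

In a splice, each group takes the place of the other group's marker. Group $B$ observes the number $v_A^\top x_A$ and answers with the number $v_B^\top x_B$.

Our third notion concerns comparative statics. Let $\mathcal T$ be the space of symmetric block diagonal matrices $T=\diag(T_1,\dots,T_n)$. For $S,T\in\mathcal T$ write $S\leq T$ if $T-S$ is positive semidefinite. Put
\begin{gather*}
p(T)=\det(I-TM),\qquad G=G(T)=M(I-TM)^{-1},\\
\Omega=\{T\in\mathcal T:\ T\geq0,\mbox{ and } p(S)>0\mbox{ for all } S\in\mathcal T \mbox{ with } 0\leq S\leq T\}.
\end{gather*}
A \emph{direction} of player $i$ is a nonzero vector in $E_i$. We write $g(a,b)=a^\top Gb$, suppressing $T$.

To interpret $G$, give each player a quadratic cost under which her best reply is $T_i(Mx)_i$. If actions receive an outside push $b$ and everybody adjusts, then $x=b+TMx$, and the vector of marginal benefits is $Mx=Gb$.

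\begin{defin}[Nonnegative feedback] $M$ has nonnegative feedback if $g(a,a)\geq0$ for every $T\in\Omega$ and every direction $a$.
\end{defin}

In words, equilibrium adjustment never lowers a player's marginal benefit in the direction in which she was pushed.

\begin{theo}\label{main} For every interaction matrix $M$ the following are equivalent:
\begin{itemize}
\item[(i)] $M$ is cost-robust,
\item[(ii)] $M$ has nonnegative feedback,
\item[(iii)] every component of $M$ is obtained from basic matrices by finitely many splices.
\end{itemize}
\end{theo}

We prove the theorem through a series of lemmata. The first is the existence part.

\begin{lem}\label{glue} A splice of two cost-robust matrices is cost-robust.
\end{lem}

\pf Fix finite action sets and costs for the players in (\ref{splice}). Let $s_1<\dots<s_k$ be the possible values of $v_A^\top x_A$. Let $O_j$ be the set of values of $v_B^\top x_B$ at the equilibria of the game among $B$ when $v_A^\top x_A=s_j$.

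We claim that there are $o_1\leq\dots\leq o_k$ with $o_j\in O_j$. Put $o_0=-\infty$, and let $o_j$ be the least element of $O_j$ that is at least $o_{j-1}$. Suppose that this first fails at $j=m$. Let $\delta>0$ be smaller than all gaps between possible values of $v_B^\top x_B$. Give the marker of $M^B$ the actions $s_1,\dots,s_m$ and a cost with
\begin{equation*}
c(s_{j+1})-c(s_j)=(o_j-\delta)(s_{j+1}-s_j)\quad\mbox{for } j<m.
\end{equation*}
Her payoff is $so-c(s)$, where $o=v_B^\top x_B$. If she plays $s_j$ in an equilibrium, then $o\in O_j$ and $o\geq o_{j-1}-\delta$, hence $o\geq o_{j-1}$. If $j<m$, then also $o\leq o_j-\delta$. By construction no such $o$ exists. This contradicts the cost-robustness of $M^B$ and proves the claim.

Now give the marker of $M^A$ the actions $o_1,\dots,o_k$ and a cost with
\begin{equation*}
c(o_{j+1})-c(o_j)=\tfrac12(s_j+s_{j+1})(o_{j+1}-o_j).
\end{equation*}
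Her unique best reply to $v_A^\top x_A=s_j$ is $o_j$. So $M^A$ has an equilibrium $(x_A,o_j)$ with $v_A^\top x_A=s_j$. Choose an equilibrium $x_B$ of group $B$ given $s_j$ with $v_B^\top x_B=o_j$. Then $(x_A,x_B)$ is an equilibrium of $M$. \eop

We collect some facts that hold for every $M$. The set $\Omega$ contains $0$, and with $T$ it contains every $S$ with $0\leq S\leq T$. By compactness it is relatively open in the cone $\{T\geq0\}$. So its positive definite elements are dense in it and form an open subset of $\mathcal T$. The entries of $G$ are rational functions of $T$, and an identity between such functions that holds on a nonempty open set holds identically.

For a direction $c$, the formulas for a rank one update give
\begin{align}
p(T+s\,cc^\top)&=p(T)\,\bigl(1-s\,g(c,c)\bigr),\label{updatep}\\
G(T+s\,cc^\top)&=G+\frac{s}{1-s\,g(c,c)}\;Gcc^\top G.\label{updateG}
\end{align}
Every $T\geq0$ in $\mathcal T$ is a sum of such matrices $cc^\top$. So by (\ref{updatep}), \emph{$M$ has nonnegative feedback if and only if $p$ is nonincreasing on $\Omega$}. Setting some $T_i$ to zero, we see that the property passes to every $M_{AA}$. Writing $\partial_c$ for the derivative with respect to $T$ along $cc^\top$, we get from (\ref{updateG})
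\begin{equation}\label{deriv}
\partial_c\,g(a,b)=g(a,c)\,g(c,b).
\end{equation}
Finally, let $W=\diag(w_1I,\dots,w_nI)$ with all $w_i>0$, and let $p(T)\neq0$. The matrix $U=TW^{-1}$ is symmetric, and we have $WG=WM(I-UWM)^{-1}$ and $WM=WG(I+UWG)^{-1}$. It follows that
\begin{equation}\label{symm}
WM\mbox{ is symmetric if and only if } WG\mbox{ is symmetric.}
\end{equation}

\begin{lem}\label{necessary} A cost-robust matrix has nonnegative feedback.
\end{lem}

\pf Suppose that $\gamma=g(a,a)<0$ for some $T\in\Omega$ and some direction $a$ of player $k$. We may take $T$ positive definite and, after an orthogonal change of coordinates in each $E_i$, diagonal.

Let each player $i$ choose $y_i\in[-R,R]^{d_i}$ at cost $\frac12y_i^\top T_i^{-1}y_i$. Let player $k$ choose in addition $\varepsilon\in\{0,1\}$ at cost $\varepsilon\gamma/2$. The resulting action profile is $x=y+\varepsilon a$. If an action of $k$ arises in two ways, she pays the smaller cost. Action sets are compact and costs are lower semicontinuous, so an equilibrium exists by Remark~\ref{compact}. It satisfies
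\begin{equation}\label{clip}
y=[\,TM(y+\varepsilon a)\,],
\end{equation}
where the brackets truncate each coordinate to $[-R,R]$.

For given $\varepsilon$, two solutions of (\ref{clip}) satisfy $y-y'=SM(y-y')$ for some diagonal $S$ with $0\leq S\leq T$. As $p(S)>0$, they coincide. For large $R$ the solution is $y=\varepsilon TGa$, and then $a^\top Mx=\varepsilon\gamma$. If $\varepsilon=1$, then $a^\top Mx<\gamma/2$ and player $k$ strictly prefers $\varepsilon=0$. If $\varepsilon=0$, then $a^\top Mx>\gamma/2$ and she strictly prefers $\varepsilon=1$. This is a contradiction. \eop

\begin{lem}\label{signs} Let $M$ have nonnegative feedback, let $T\in\Omega$, and let $a,b,c$ be directions.
\begin{itemize}
\item[(i)] If $D\in\mathcal T$, $D\geq0$ and $p(T+sD)>0$ for all $s\in[0,1]$, then $T+D\in\Omega$.
\item[(ii)] $g(a,b)\,g(b,a)\geq0$.
\item[(iii)] If $g(a,b)g(b,c)g(c,a)$ and $g(b,a)g(c,b)g(a,c)$ are both negative, they are equal.
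\end{itemize}
\end{lem}

\pf (i) Let $s^*$ be the supremum of the $s\in[0,1]$ with $T+sD\in\Omega$. Let $0\leq S\leq T+s^*D$. For $0<\lambda<1$ we have $\lambda S\leq T+\lambda s^*D\in\Omega$, and so $p(\lambda S)\geq p(T+\lambda s^*D)$. In the limit, $p(S)\geq p(T+s^*D)>0$. Hence $T+s^*D\in\Omega$, and $s^*=1$ because $\Omega$ is relatively open.

Given $r\geq0$, put $s=r/(1+r\,g(c,c))$. By (i), (\ref{updatep}) and (\ref{updateG}),
\begin{equation}\label{ray}
T+s\,cc^\top\in\Omega\quad\mbox{and}\quad G(T+s\,cc^\top)=G+r\,Gcc^\top G.
\end{equation}

(ii) By (\ref{ray}) with $c=b$, we have $g(a,a)+r\,g(a,b)g(b,a)\geq0$ for all $r\geq0$.

(iii) By (ii) and (\ref{ray}),
\begin{equation*}
\bigl(g(a,b)+r\,g(a,c)g(c,b)\bigr)\bigl(g(b,a)+r\,g(b,c)g(c,a)\bigr)\geq0\quad\mbox{for all } r\geq0.
\end{equation*}
By (ii) and the hypothesis, each factor changes sign at a positive value of $r$. The two values must coincide, which is the assertion. \eop

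The next two lemmata are algebraic and do not assume nonnegative feedback.

\begin{lem}\label{path} Let $M$ be connected with $n\geq2$, and let $i,j\in N$, possibly equal. Let $j=k_0,k_1,\dots,k_{r+1}=i$ be a shortest directed walk of positive length from $j$ to $i$. There are directions $a_q\in E_{k_q}$ and a number $\kappa\neq0$ such that
\begin{equation*}
g(a_{r+1},a_0)=\frac{\kappa\,t_1\cdots t_r}{p(T)}\qquad\mbox{at } T=\sum_{q=1}^rt_q\,a_qa_q^\top .
\end{equation*}
In particular, no block $G_{ij}$ vanishes identically.
\end{lem}

\pf For generic directions, $\kappa=\prod_{q=0}^ra_{q+1}^\top Ma_q\neq0$. The case $r=0$ is trivial. Otherwise let $U$ have columns $a_1,\dots,a_r$, and put $D=\diag(t_1,\dots,t_r)$ and $K=U^\top MU$. Then $p(T)=\det(I-DK)$ and
\begin{equation*}
G=M+MU(I-DK)^{-1}DU^\top M.
\end{equation*}
Since the walk is shortest, $a_{q'}^\top Ma_q=0$ whenever $q'>q+1$. So $g(a_{r+1},a_0)$ is $t_1(a_{r+1}^\top Ma_r)(a_1^\top Ma_0)$ times the $(r,1)$ entry of $(I-DK)^{-1}$. The corresponding minor is triangular, and that entry equals $\prod_{q=1}^{r-1}t_{q+1}K_{q+1,q}$ divided by $p(T)$. \eop

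\begin{lem}\label{cut} Let $J$ be a constant matrix with columns in $E$, and let $c$ be a direction such that $c^\top GJ$ does not vanish identically. Let $B$ be the set of players $i$ such that for all $x\in E_i$, the row vector $x^\top GJ$ is $c^\top GJ$ times a rational function of $T$. Then $\rank M_{B,N\setminus B}\leq1$.
\end{lem}

\pf Let $x$ be a direction of a player in $B$, with $x^\top GJ=\rho_x\,c^\top GJ$. Let $k\notin B$. The vectors $y\in E_k$ for which $y^\top GJ$ is not a multiple of $c^\top GJ$ in this sense form the complement of a proper subspace, so they span $E_k$. For such a $y$, apply $\partial_y$ to the identity for $x$. By (\ref{deriv}),
\begin{equation*}
\bigl(g(x,y)-\rho_x\,g(c,y)\bigr)\,y^\top GJ=(\partial_y\rho_x)\,c^\top GJ .
\end{equation*}
Hence $g(x,y)=\rho_x\,g(c,y)$, and by linearity this holds for all $y\in E_k$. So all $2\times2$ minors of $G_{B,N\setminus B}$ vanish identically. Now put $T=0$. \eop

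Replacing $M$ by $M^\top$ replaces $G$ by $G^\top$. So Lemma~\ref{cut} also holds with rows and columns exchanged. We come to the central step.

\begin{lem}\label{three} A connected matrix with nonnegative feedback is basic or has a split.
\end{lem}

\pf We may assume $n\geq2$. Call $T\in\Omega$ \emph{regular} if it is positive definite and no block of $G(T)$ is zero. By Lemma~\ref{path}, the regular points form an open subset of $\mathcal T$ that is dense in $\Omega$.

Fix a regular $T$ and players $i,j$, possibly equal. The bilinear forms $g(a,b)$ and $g(b,a)$ on $E_i\times E_j$ are nonzero, and their product is nonnegative by Lemma~\ref{signs}(ii). Two nonzero linear forms whose product does not change sign are proportional. So wherever both bilinear forms are nonzero, their ratio has zero derivative in $a$ and in $b$. Being rational, the ratio is constant. Thus
\begin{equation*}
g(a,b)=\lambda_{ij}\,g(b,a)\qquad\mbox{for all } a\in E_i,\ b\in E_j,
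\end{equation*}
where $\lambda_{ij}>0$ depends continuously on $T$, $\lambda_{ij}\lambda_{ji}=1$ and $\lambda_{ii}=1$.

For directions $a,b,c$ of players $i,j,k$, put $h(a,b,c)=\lambda_{ij}\lambda_{jk}\lambda_{ki}$. Call the triple \emph{twisted} if $h(a,b,c)\neq1$, and \emph{negative} if $g(a,b)g(b,c)g(c,a)<0$. Neither property depends on the order of the triple. A twisted triple belongs to three different players. By Lemma~\ref{signs}(iii), \emph{a negative triple is not twisted}. For any four directions,
\begin{equation}\label{cocycle}
h(a,b,c)=h(a,b,e)\,h(b,c,e)\,h(c,a,e).
\end{equation}

Case A (at some regular $T$ no triple is twisted): Put $w_i=\lambda_{1i}$. Then $w_i\lambda_{ij}=w_j$, so $WG$ is symmetric. By (\ref{symm}), $M$ is of potential type.

Case B (at every regular $T$ some triple is twisted and none is negative): Then $n\geq3$. Fix a regular $T$ and distinct players $i,j,k$. For generic $b\in E_j$ and $c\in E_k$ we have $g(b,c)\neq0$, so $g(a,b)g(a,c)$ does not change sign as $a$ ranges over $E_i$. Hence $G_{ij}b$ and $G_{ik}c$ are parallel. It follows that one unit vector $v_i$ spans the range of every $G_{ij}$ with $j\neq i$. Therefore $G_{ij}=m_{ij}v_iv_j^\top$ with $m_{ij}m_{ji}>0$. Choose the signs of the $v_j$ so that $m_{1j}>0$ for all $j\neq1$. As no triple is negative, all $m_{ij}$ are positive. Now let $T$ tend to $0$ through regular points, along a sequence on which the $v_i$ converge. Since $G(0)=M$, the matrix $M$ is complementary.

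Case C (at some regular $T_0$ there are both a twisted and a negative triple): We construct a split in four steps.

\begin{enumerate}
\item \emph{There are directions $a,b,c,e$, with $g$ nonzero on all pairs of them, such that at $T_0$ the triples $(a,b,c)$ and $(a,b,e)$ are negative and $(a,c,e)$ is twisted.}

Choose a finite set $V$ of directions that contains a negative triple and a direction of every player. After a small perturbation, $g$ is nonzero on all pairs in $V$. Among the four triples in any four-element subset of $V$, an even number are then negative, because each pair lies in two of them.

Let $V'\subseteq V$ be maximal among the subsets that contain a negative triple and no twisted one. Since $V$ contains a twisted triple, there is $c\in V\setminus V'$. By parity, $(a,b,c)$ is negative for some $a,b\in V'$. By maximality, $c$ forms a twisted triple with two elements of $V'$. By (\ref{cocycle}), $(a,c,e)$ is twisted for one of these two elements, which we call $e$. The triples $(a,b,c)$ and $(a,b,e)$ are not twisted, so by (\ref{cocycle}) again $(b,c,e)$ is twisted. Thus neither $(a,c,e)$ nor $(b,c,e)$ is negative. By parity, $(a,b,e)$ is negative.

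\item \emph{Identically in $T$,}
\begin{equation}\label{bridge}
g(a,c)\,g(b,e)=g(b,c)\,g(a,e).
\end{equation}

The properties in Step 1 persist for $T$ near $T_0$. There $h(a,b,c)=h(a,b,e)=1$, and $\eta=h(b,c,e)=h(a,c,e)\neq1$. By (\ref{deriv}), for distinct $x,y\in\{a,b,c\}$,
\begin{equation*}
\partial_e\log\frac{g(x,y)}{g(y,x)}=\frac{g(x,e)\,g(e,y)}{g(x,y)}\,\bigl(1-h(x,y,e)\bigr).
\end{equation*}
Add this for $(a,b)$ and $(b,c)$, and subtract it for $(a,c)$. The result is
\begin{equation*}
0=\partial_e\log h(a,b,c)=(1-\eta)\,g(e,c)\left(\frac{g(b,e)}{g(b,c)}-\frac{g(a,e)}{g(a,c)}\right),
\end{equation*}
which gives (\ref{bridge}). The properties in Step 1 also persist under small changes of $c$ and $e$. So (\ref{bridge}) remains true if $c$ and $e$ are replaced by any directions of the same players.

\item \emph{There is a partition with blocks of rank at most one.}

Put $\theta=g(a,c)/g(b,c)$ and $\theta'=g(c,a)/g(c,b)$. With equalities understood identically in $T$, let
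\begin{align*}
B&=\{i:\ g(a,x)=\theta\,g(b,x)\mbox{ for all } x\in E_i\},\\
B'&=\{i:\ g(x,a)=\theta'g(x,b)\mbox{ for all } x\in E_i\}.
\end{align*}
Let $i\in B$, and take $x\in E_i$ with $g(b,x)\neq0$ at $T_0$. Such $x$ are dense in $E_i$. Near $T_0$ the product $g(a,x)g(b,x)$ has the sign of $g(a,c)g(b,c)$, so $(a,b,x)$ is negative. Hence $h(a,b,x)=1=h(a,b,c)$, which gives $g(x,a)=\theta'g(x,b)$. So $B\subseteq B'$, and in the same way $B'\subseteq B$. Put $A=N\setminus B$. Lemma~\ref{cut} and its transpose, applied to the matrix $J$ with columns $a$ and $b$, show that $M_{BA}$ and $M_{AB}$ have rank at most one.

\item \emph{Both $A$ and $B$ have at least two elements.}

The players of $c$ and $e$ are distinct, and by Step 2 they belong to $B$. At $T_0$ we have $\theta\,g(b,a)<0\leq g(a,a)$, so
\begin{equation}\label{notinB}
g(a,a)\neq\theta\,g(b,a).
\end{equation}
Thus the player of $a$ belongs to $A$. So does the player of $b$, because $\theta\,g(a,b)<0\leq\theta^2g(b,b)$. Suppose that $A=\{i\}$. Then $a,b\in E_i$, and $G_{\{i\}N}=M_{\{i\}N}(I-TM)^{-1}$ has rank at most one. Hence $g(a,a)g(b,c)=g(b,a)g(a,c)$, contrary to (\ref{notinB}).
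\end{enumerate}

Since $M$ is connected, $M_{AB}$ and $M_{BA}$ are nonzero. So $(A,B)$ is a split. \eop

\begin{lem}\label{inherit} Let $M$ be connected with nonnegative feedback, and let $(A,B)$ be a split. Then $M$ is the splice of connected matrices $M^A$ and $M^B$ with nonnegative feedback.
\end{lem}

\pf Factor the two blocks of rank one as in (\ref{splice}). The graphs of $M^A$ and $M^B$ arise by contracting $B$ or $A$ to a point, so both matrices are connected. We remain free to replace $(u_A,v_B)$ by $(-u_A,-v_B)$.

Let $p_A$ and $\Omega_A$ belong to $M_{AA}$, and put
\begin{equation*}
\gamma_A(T_A)=v_A^\top(I-T_AM_{AA})^{-1}T_Au_A .
\end{equation*}
Define $p_B$, $\Omega_B$ and $\gamma_B$ likewise. Let $p^A$ and $\Omega^A$ belong to $M^A$, and write $\tau$ for the block of the marker. Taking Schur complements gives
\begin{align}
p^A(T_A,\tau)&=p_A(T_A)\bigl(1-\tau\gamma_A(T_A)\bigr),\label{schur1}\\
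p(T_A,T_B)&=p_B(T_B)\;p^A\bigl(T_A,\gamma_B(T_B)\bigr).\label{schur2}
\end{align}

We first show that group $B$ can imitate the marker for every $\tau\geq0$. The function $\gamma_B$ is the marker's diagonal entry in the matrix $G$ of $M^B$, evaluated at $(T_B,0)$. Apply Lemma~\ref{path} to $M^B$, with $i=j$ the marker. It gives directions $a_1,\dots,a_r$ of distinct players in $B$, with $r\geq1$, and a number $\kappa\neq0$ such that
\begin{equation}\label{gain}
\gamma_B(T_B)=\frac{\kappa\,t_1\cdots t_r}{p_B(T_B)}\qquad\mbox{at } T_B=\sum_qt_q\,a_qa_q^\top .
\end{equation}
Choose the free sign so that $\kappa>0$. Consider the ray $t_1=\dots=t_r\geq0$. By Lemma~\ref{signs}(i) it stays in $\Omega_B$ until the first zero of $p_B$. If there is no zero, then $p_B$ is a positive nonincreasing polynomial on the ray, hence constant. In either case, for each $\tau\geq0$ there is a $T_B\in\Omega_B$ on the ray with $\gamma_B(T_B)=\tau$. Every $S_B$ with $0\leq S_B\leq T_B$ has the form in (\ref{gain}). As $p_B$ is nonincreasing, $0\leq\gamma_B(S_B)\leq\tau$.

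Now let $(T_A,\tau)\in\Omega^A$. With this $T_B$, equation (\ref{schur2}) shows that $(T_A,T_B)\in\Omega$. Since $p$ is nonincreasing on $\Omega$,
\begin{equation}\label{monoA}
p^A(T_A,\tau)\leq p^A(S_A,\tau)\qquad\mbox{whenever } 0\leq S_A\leq T_A.
\end{equation}

By (\ref{schur1}), monotonicity in $\tau$ follows once we know that $\gamma_A\geq0$ on $\Omega_A$. Suppose that $\gamma_A(T_A)<0$ for some $T_A\in\Omega_A$. Let $\mu\geq0$ be the maximum of $\gamma_A$ between $0$ and $T_A$, attained at $S_A$. For all $\tau\geq0$ with $\tau\mu<1$ we have $(T_A,\tau)\in\Omega^A$, and (\ref{monoA}) reads
\begin{equation*}
p_A(T_A)\bigl(1-\tau\gamma_A(T_A)\bigr)\leq p_A(S_A)(1-\tau\mu).
\end{equation*}
This fails as $\tau\to1/\mu$, or as $\tau\to\infty$ if $\mu=0$. Hence $M^A$ has nonnegative feedback.

The same argument applies to $M^B$. No second change of sign is needed, because $\gamma_A\geq0$ makes the constant $\kappa$ for group $A$ positive. \eop

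\noindent\textsc{Proof of Theorem~\ref{main}. } By Lemma~\ref{necessary}, (i) implies (ii).

Assume (ii). Each component is connected and has nonnegative feedback. By Lemmata~\ref{three} and~\ref{inherit}, it is basic or a splice of two such matrices with fewer players. Induction gives (iii).

Assume (iii). By Lemma~\ref{glue}, each component is cost-robust. Order the components so that all arcs between them point forward, and find an equilibrium for each in turn. The actions of earlier components enter a player's payoff through a term that is linear in her own action, which we include in her cost. This gives (i). \eop

Lemmata~\ref{necessary} and~\ref{three} show that without a split, the two classical conditions are all there is.

\begin{cor}\label{prime} A connected interaction matrix without a split is cost-robust if and only if it is of potential type or complementary.
\end{cor}

\begin{cor} Whether a rational interaction matrix is cost-robust can be decided in polynomial time.
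\end{cor}

\pf Treat each component separately. The function $\rank M_{A,N\setminus A}+\rank M_{N\setminus A,A}$ is submodular in $A$, so it can be minimized in polynomial time (Gr\"otschel, Lov\'asz, and Schrijver, 1981). Do so for each choice of two players inside $A$ and two outside. A split exists if and only if one of these minima equals two.

If there is no split, use Corollary~\ref{prime}. Finding weights is a linear feasibility problem. For complementarity, the lines $\R v_i$ can be read off the nonzero blocks, and their orientations must solve linear equations modulo two.

If there is a split, form $M^A$ and $M^B$, with the sign chosen so that $\kappa>0$ in (\ref{gain}). By Theorem~\ref{main}, Lemma~\ref{glue} and the proof of Lemma~\ref{inherit}, $M$ is cost-robust if and only if both pieces are. Multiplying a marker's row or column by a positive number only changes the units of her payoff and action. So we may take these vectors to be, up to sign, parts of rows and columns of $M$, and the numbers do not grow. The quantity $n-2$ is additive over the two pieces and positive for each. Hence fewer than $n$ splits are made. \eop

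\section{Existence in Smooth Games}

In this section $n\geq2$, each $X_i\subseteq E_i$ is nonempty, open and convex, and each $\pi_i$ is $C^3$. Let $M(x)$ be the interaction matrix with blocks $M_{ij}(x)=\partial^2\pi_i(x)/\partial x_i\partial x_j$ for $i\neq j$.

\begin{lem}\label{local} If the game is cost-robust, then $M(x)$ is cost-robust for every profile $x$.
\end{lem}

\pf Suppose that $M(x)$ has no equilibrium for finite sets $F_i$ and costs $c_i$. For small $\delta>0$, offer player $i$ the actions $x_i+\delta z_i$ with $z_i\in F_i$, at the cost $\pi_i(x_i+\delta z_i,x_{-i})+\delta^2c_i(z_i)$. Add to her payoff the term $\pi_i(x)-\pi_i(x_i,x_{-i}+\delta z_{-i})$, which she cannot influence, and divide by $\delta^2$. As $\delta\to0$, the result converges to $z_i^\top(M(x)z)_i-c_i(z_i)$. Nonexistence in the limit is witnessed by finitely many strict inequalities. They still hold for small $\delta$. \eop

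\begin{theo}\label{smooth} Consider a $C^3$ game on open convex action sets.
\begin{itemize}
\item[(i)] Suppose that at every profile $x$, we have $\rank M_{A,N\setminus A}(x)\geq2$ for all nonempty proper subsets $A$ of $N$. Then the game is cost-robust if and only if it has a weighted potential. If payoffs are real analytic, it suffices that the rank condition holds at one profile.
\item[(ii)] Suppose that actions are scalar, that no $M_{ij}$ with $i\neq j$ vanishes anywhere, and that for any three distinct players the equation
\begin{equation}\label{triangle}
M_{ij}M_{jk}M_{ki}=M_{ji}M_{kj}M_{ik}
\end{equation}
fails at some profile. Then the game is cost-robust if and only if it has increasing differences after the order of some players' actions is reversed.
\end{itemize}
\end{theo}

\pf Only necessity needs proof, so let the game be cost-robust.

(i) By the rank condition, $M(x)$ is connected, has no split and is not complementary. By Lemma~\ref{local} and Corollary~\ref{prime}, there are weights $w_i(x)>0$ with $w_1=1$ such that $W(x)M(x)$ is symmetric. Along each arc, the ratio of two weights is a ratio of nonzero entries of $M(x)$. So the weights are unique and $C^1$. We must show that they are constant.

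Let $\alpha_i$ be the exterior derivative of the one-form $(\partial\pi_i/\partial x_i)\cdot dx_i$. It is a closed two-form, given by
\begin{equation*}
\alpha_i(z,z')=z_i'\cdot(Mz)_i-z_i\cdot(Mz')_i .
\end{equation*}
Symmetry of $WM$ says that $\sum_kw_k\alpha_k=0$. Differentiating, we obtain
\begin{equation}\label{wedge}
\sum_kdw_k\wedge\alpha_k=0.
\end{equation}

Fix $x$ and write $M=M(x)$. We claim that for generic $T$, every block $G_{ij}$ with $i\neq j$ has rank at least two. Otherwise some $G_{ij}$ has rank at most one for all $T$. Apply Lemma~\ref{cut}, with the columns of $J$ a basis of $E_j$ and with $c\in E_i$ provided by Lemma~\ref{path}. Then $i\in B$. If $B\neq N$, the rank condition fails for $B$. If $B=N$, then $MJ$ has rank at most one, and the rank condition fails for $N\setminus\{j\}$. This proves the claim.

Fix such a $T$, and put $H=(I-TM)^{-1}=I+TG$. Since $MH=G$ and each $T_k$ is symmetric,
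\begin{equation*}
\alpha_k(Hy,Hy')=y_k'\cdot(Gy)_k-y_k\cdot(Gy')_k .
\end{equation*}
Put $\xi_k(y)=dw_k(Hy)/w_k$. Let $i\neq j$, $a,b\in E_i$ and $c\in E_j$. Evaluate (\ref{wedge}) at $(Ha,Hb,Hc)$. Only $k=i$ and $k=j$ contribute. By (\ref{symm}) we have $g(a,b)=g(b,a)$, and $w_jg(c,y)=w_ig(y,c)$ for $y\in E_i$. So we get
\begin{equation*}
(\xi_j-\xi_i)(a)\;g(b,c)=(\xi_j-\xi_i)(b)\;g(a,c).
\end{equation*}
If $(\xi_j-\xi_i)(a)\neq0$ for some $a\in E_i$, then $G_{ij}$ has rank at most one, which is excluded. Hence all the $\xi_j$ agree on each $E_i$. As $\xi_1=0$, they all vanish. Since $H$ is invertible, $dw_k=0$ at $x$.

The weights are therefore constant, and the mixed derivative of $w_i\pi_i-w_j\pi_j$ in $x_i$ and $x_j$ vanishes for all $i\neq j$. Integrating, the changes in the movers' payoffs $w_i\pi_i$ sum to zero along every closed path of four unilateral deviations. By Monderer and Shapley (1996, Theorem 2.8), this is equivalent to an exact potential for these payoffs. If payoffs are analytic and the rank condition holds at one profile, then it holds on a ball. We obtain $w_iM_{ij}=w_jM_{ji}^\top$ with constant weights on that ball, and hence everywhere.

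(ii) Each $M_{ij}$ has a constant sign. Use Lemmata~\ref{local} and~\ref{necessary}, and then Lemma~\ref{signs} at $T=0$. By part (ii) of that lemma, $M_{ij}$ and $M_{ji}$ have the same sign. By part (iii), three players with $M_{ij}M_{jk}M_{ki}<0$ would satisfy (\ref{triangle}) everywhere. So all these products are positive. Reverse the actions of each player $j$ with $M_{1j}<0$. Then all cross derivatives $M_{ij}$ are positive. \eop

The assumption on (\ref{triangle}) cannot be dropped. A Cournot oligopoly with three or more firms, one good and strictly decreasing differences is cost-robust (Novshek, 1985, Kukushkin, 1994). No reversal of orders gives it increasing differences, and it need not have a weighted potential. It satisfies (\ref{triangle}) identically.

\section{Applications to Relative Payoff Games and Oligopoly}

\subsection{Relative Payoff Games}

The \emph{relative payoff game} of a game with $n\geq2$ players has the payoffs
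\begin{equation*}
\Delta_i=\pi_i-\frac1{n-1}\sum_{j\neq i}\pi_j .
\end{equation*}
Costs in the underlying game change $\Delta_i$ by $-c_i(x_i)$ plus a function of $x_{-i}$. So the relative payoff game has an equilibrium for all finite action sets and all underlying costs if and only if it is cost-robust.

\begin{cor} \begin{itemize}
\item[(i)] The relative payoff game of a two-player game is cost-robust if and only if the underlying game has an exact potential.
\item[(ii)] The relative payoff game of a bilinear game $M$ is cost-robust if and only if $M-M^\top/(n-1)$ satisfies condition (iii) of Theorem~\ref{main}.
\item[(iii)] If, in (ii), actions are scalar and all $M_{ij}\geq0$, then this holds if and only if $M_{ji}\leq(n-1)M_{ij}$ for all $i$ and $j$.
\end{itemize}
\end{cor}

\pf (i) By Corollary~\ref{zerosum}, cost-robustness means that $\pi_1-\pi_2=f_1(x_1)+f_2(x_2)$. In that case $\pi_1-f_2=\pi_2+f_1$ is an exact potential. The converse is immediate from the definition of a potential.

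(ii) Up to terms that do not depend on $x_i$, the payoffs $\Delta_i$ are bilinear with the stated matrix.

(iii) If the inequalities hold, this matrix is complementary. If one fails, its entries $(i,j)$ and $(j,i)$ have opposite signs, which Lemma~\ref{signs}(ii) excludes. \eop

\subsection{Finite Population Evolutionary Stability}

Consider a symmetric game with $n\geq2$ players, action set $X$ and payoff function $\pi(x;y_1,\dots,y_{n-1})$. The advantage of a single mutant $x$ in a population that plays $y$ is
\begin{equation*}
\Delta(x,y)=\pi(x;y,\dots,y)-\pi(y;x,y,\dots,y).
\end{equation*}
Suppose that all players are restricted to a set $F$ and pay the same cost $c$. Following Schaffer (1988), an action $y\in F$ is a \emph{finite population evolutionary stable strategy} (fESS) if $\Delta(x,y)\leq c(x)-c(y)$ for all $x\in F$. The following result rests on the cyclic monotonicity argument of Rochet (1987).

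\begin{prop}\label{fess} A fESS exists for every nonempty finite $F\subseteq X$ and every cost $c$ if and only if there is a function $f:X\longrightarrow\R$ with
\begin{equation*}
\Delta(x,y)\leq f(x)-f(y)\quad\mbox{for all } x,y\in X.
\end{equation*}
For $n=2$, this holds if and only if $\pi(x;y)-f(x)$ is symmetric in $x$ and $y$ for some $f$.
\end{prop}

\pf ``$\Leftarrow$'': A maximizer of $f-c$ on $F$ is a fESS.

``$\Rightarrow$'': Suppose that distinct actions $x_1,\dots,x_m$, with $x_{m+1}=x_1$, satisfy $\sigma=\sum_k\Delta(x_{k+1},x_k)>0$. Restrict the game to these actions, and choose $c$ with $c(x_{k+1})-c(x_k)=\Delta(x_{k+1},x_k)-\sigma/m$. Then each $x_k$ is beaten by $x_{k+1}$, and there is no fESS. So the sum along every cycle is nonpositive. Fix $x_0$, and let $f(x)$ be the supremum of $\sum_k\Delta(x_{k+1},x_k)$ over all finite sequences from $x_0$ to $x$. Then $f(x)\leq-\Delta(x_0,x)$ is finite, and $f(x)\geq f(y)+\Delta(x,y)$.

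For $n=2$ we have $\Delta(x,y)=-\Delta(y,x)$, so the inequalities must be equalities. \eop

Thus the form of payoffs in Corollary 7 of Duersch, Oechssler, and Schipper (2010) is the only one that yields a fESS in two-player games for all finite action sets and all costs.

\subsection{Examples}

\begin{ex}[Differentiated Cournot Oligopoly] Firm $i$ sells the quantity $x_i$ at the price $P_i(x_i)-\sum_{j\neq i}b_{ij}x_j$, where all $b_{ij}>0$. Here $M_{ij}=-b_{ij}$, so the product around any three firms is negative. By Lemmata~\ref{necessary} and~\ref{signs}(iii), existence for all costs requires $b_{ij}b_{jk}b_{ki}=b_{ji}b_{kj}b_{ik}$ for all distinct $i,j,k$. These equations are also sufficient, since they make $M$ of potential type. They are vacuous in a duopoly. With three or more firms, they fail after arbitrarily small changes in the demand for a homogeneous good.
\end{ex}

\begin{ex}[Two Sectors] Players 1 and 2 produce substitutes. Players 3 and 4 produce goods that complement each other and those of the first sector:
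\begin{equation*}
M=\begin{pmatrix}0&-1&1+\varepsilon&1\\ -1&0&1&1\\ 1+\varepsilon&1&0&2\\ 1&1&1&0\end{pmatrix},\qquad\varepsilon\geq0 .
\end{equation*}
Players $1,2,3$ show that $M$ is not complementary, and players $2,3,4$ show that it is not of potential type. For $\varepsilon=0$ it is the splice of a symmetric matrix for $A=\{1,2\}$ and a nonnegative matrix for $B=\{3,4\}$. So an equilibrium exists for all costs. For $\varepsilon>0$ there is no split, and by Corollary~\ref{prime} some costs leave no equilibrium. Yet the matrix of any three of the players is still basic.
\end{ex}

\begin{ex}[Multiproduct Cournot Oligopoly] Each of $n\geq2$ firms chooses $x_i\in(0,\infty)^d$ and earns $x_i\cdot P(\sum_jx_j)$. Assume that $P=(P_1,\dots,P_d)$ is real analytic and that its Jacobian $DP$ has rank at least two somewhere. We claim that the game is cost-robust if and only if $P$ is affine and $DP$ is symmetric. In that case there is an exact potential.

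For the converse, note that $M_{ij}=DP+\sum_kx_{ik}D^2P_k$. This block has rank at least two at suitable profiles with small $x_i$, and hence on a dense open set. So the rank condition of Theorem~\ref{smooth}(i) holds at some profile, and $w_iM_{ij}=w_jM_{ji}^\top$ with constant weights. Shift output from firm $j$ to firm $i$, keeping the total fixed. This gives $(w_i+w_j)D^2P_k=0$ for all $k$. Then $w_iDP=w_jDP^\top$, and comparing norms gives $w_i=w_j$.
\end{ex}

\begin{ex}[Evolutionary Stability in Cournot Oligopoly] With one good and $X=(0,\infty)$, we have $\Delta(x,y)=(x-y)P(x+(n-1)y)$. Let $P$ be $C^2$ and strictly decreasing. For $n=2$, the mixed derivative of $\Delta$ is $(x-y)P''(x+y)$. By Proposition~\ref{fess}, a fESS exists for all finite action sets and costs if and only if $P$ is affine. This is the case treated by Duersch, Oechssler, and Schipper (2010). For $n\geq3$ we have $\Delta(x,y)+\Delta(y,x)>0$ whenever $x\neq y$, so no such demand function guarantees a fESS.
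\end{ex}

\begin{ex}[Rock-Paper-Scissors in the Plane] Let $\pi(x,y)=x_1y_2-x_2y_1$ for $x,y\in\R^2$. This symmetric zero-sum game is not separable, so by Corollary~\ref{zerosum} it is not cost-robust. Indeed, on the actions $(1,0)$, $(0,1)$ and $(-1,-1)$ it is rock-paper-scissors. As $\pi$ is linear in each argument, concave-convex payoffs do not guarantee a fESS on finite subsets of $\R^m$ when $m\geq2$. Corollary 5 in the preprint of Duersch, Oechssler, and Schipper (2010) should therefore be read with $m=1$.
\end{ex}

\section*{References}

{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}

\item Carlson, D. (1967). Weakly sign-symmetric matrices and some determinantal inequalities. \emph{Colloquium Mathematicum} 17, 123--129.

\item Cunningham, W. H. (1982). Decomposition of directed graphs. \emph{SIAM Journal on Algebraic and Discrete Methods} 3, 214--228.

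\item Dubey, P., Haimanko, O., and Zapechelnyuk, A. (2006). Strategic complements and substitutes, and potential games. \emph{Games and Economic Behavior} 54, 77--94.

\item Duersch, P., Oechssler, J., and Schipper, B. C. (2010). Pure saddle points and symmetric relative payoff games. arXiv:1003.4277.

\item Ewerhart, C. (2020). Ordinal potentials in smooth games. \emph{Economic Theory} 70, 1069--1100.

\item Gopalakrishnan, R., Marden, J. R., and Wierman, A. (2014). Potential games are necessary to ensure pure Nash equilibria in cost sharing games. \emph{Mathematics of Operations Research} 39, 1252--1296.

\item Gr\"otschel, M., Lov\'asz, L., and Schrijver, A. (1981). The ellipsoid method and its consequences in combinatorial optimization. \emph{Combinatorica} 1, 169--197.

\item Harks, T., and Klimm, M. (2012). On the existence of pure Nash equilibria in weighted congestion games. \emph{Mathematics of Operations Research} 37, 419--436.

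\item Iimura, T., Maruta, T., and Watanabe, T. (2019). Equilibria in games with weak payoff externalities. \emph{Economic Theory Bulletin} 7, 245--258.

\item Iimura, T., and Watanabe, T. (2016). Pure strategy equilibrium in finite weakly unilaterally competitive games. \emph{International Journal of Game Theory} 45, 719--729.

\item Ismail, M. S., and Peeters, R. (2025). Existence of pure equilibria in symmetric two-player zero-sum games. \emph{International Journal of Game Theory} 54.

\item Jensen, M. K. (2010). Aggregative games and best-reply potentials. \emph{Economic Theory} 43, 45--66.

\item Kukushkin, N. S. (1994). A fixed-point theorem for decreasing mappings. \emph{Economics Letters} 46, 23--26.

\item Loewy, R. (1986). Principal minors and diagonal similarity of matrices. \emph{Linear Algebra and its Applications} 78, 23--64.

\item Milgrom, P., and Roberts, J. (1996). The LeChatelier principle. \emph{American Economic Review} 86, 173--179.

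\item Monderer, D., and Shapley, L. S. (1996). Potential games. \emph{Games and Economic Behavior} 14, 124--143.

\item Novshek, W. (1985). On the existence of Cournot equilibrium. \emph{Review of Economic Studies} 52, 85--98.

\item Rochet, J.-C. (1987). A necessary and sufficient condition for rationalizability in a quasi-linear context. \emph{Journal of Mathematical Economics} 16, 191--200.

\item Schaffer, M. E. (1988). Evolutionarily stable strategies for a finite population and a variable contest size. \emph{Journal of Theoretical Biology} 132, 469--478.

\item Topkis, D. M. (1979). Equilibrium points in nonzero-sum $n$-person submodular games. \emph{SIAM Journal on Control and Optimization} 17, 773--787.

\end{list}
}

\end{document}
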